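# A Short Proof of the Large-Update Iteration Bound for the Clayton Kernel Function in Primal-Dual Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the iteration bound of Bounibane and Bounibane for the primal-dual interior-point method for linear optimization with kernel function $t^2-1-\log t+(t^{-\lambda}-1)/\lambda$. Their hypotheses are retained: any $\lambda>0$, any threshold $\tau\ge1$, any update parameter $0<\theta<1$, a strictly feasible centered starting point, and their default step size. The proof treats an inner iteration as a gradient step with a small error, and estimates it by Bernoulli's inequality and a completed square. It needs no exponential convexity, eligibility conditions, inverse functions, or estimates of higher derivatives. The constant in the bound on inner iterations drops from $1632$ to $544$. For fixed $\theta$, $\tau=\mathcal O(n)$, a normalized start, $n>\mathrm e^2$, and $\lambda=\frac12\log n-1$, we recover the order

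$$\mathcal O\Big(\sqrt n\,\log n\,\log\Big(\frac n\varepsilon\Big)\Big).$$

**Keywords:** interior-point methods, kernel functions, linear optimization, complexity analysis, Clayton generator, Bernoulli's inequality.

## 1 Introduction and Historical Background

A kernel function tells a primal-dual interior-point method (IPM) how far an iterate is from the central path and in which direction to move. The complexity analysis of such a method rests mainly on estimating how much one step reduces that distance.

The study of polynomial IPMs for linear optimization goes back to Karmarkar [6]; see Wright [10] for the primal-dual theory. Peng, Roos, and Terlaky obtained the large-update order $\mathcal O(\sqrt n\log n\log(n/\varepsilon))$ with self-regular kernels [9]. In [8] they gave a shorter analysis for the kernel $(t^2-1)/2+(t^{1-q}-1)/(q-1)$, which is the simplest earlier proof of a bound of this order known to us. Simplified analyses for classes of kernels were developed by Bai, El Ghami, and Roos [2] and by Amini and Peyghami [1].

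Bounibane and Bounibane [4] applied the framework of [2] to a kernel that contains the logarithmic barrier and the generator of the Clayton copula [5]. Bouafia, Benterki, and Yassine [3] had earlier reached the same order with a logarithmic barrier term. Their kernel, as we recall it, is one half of that in [4], with $q=\lambda+1$.

The analyses in [2, 4, 8, 9] share one route. Exponential convexity bounds the new proximity by the average of a primal and a dual term. The second derivative of this majorant is then bounded along the step. Finally, that bound is integrated to find an admissible step size and the resulting decrease.

In this paper, we replace those three stages by a direct estimate. Bernoulli's inequality bounds the proximity by a quadratic in the change of the complementarity products, with coefficients taken at the current iterate (Lemma 3). After scaling, that change is a multiple of the negative gradient plus a small error, so completing a square gives the decrease (Lemma 5). We have not seen this argument in the kernel-function literature.

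Several of its ingredients are well known.

- Lemma 2 and the use of a power of the proximity to count iterations go back to Peng, Roos, and Terlaky [8, 9]. Versions of Lemmas 2 and 4 appear in [4].
- Treating $\Delta x\Delta s$ as an error term is classical in path following [10].
- Lemma 1 plays the role of the quadratic estimate for the logarithm in potential-reduction methods [6, 7].
- Completing the square is the usual treatment of inexact gradient descent. Step sizes governed by a gradient-dependent curvature bound occur in [11].

Everything we use is proved below.

Section 2 describes the algorithm. Sections 3 and 4 contain the estimates for the generator and the kernel, and Section 5 proves the iteration bounds.

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the all-one vector, and $v_{\min}$ for the smallest entry of $v$. Arithmetic operations on vectors act entry by entry.

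## 2 Preliminaries

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

For $\lambda>0$ and $t>0$, the Clayton generator and the kernel of [4] are

$$g_\lambda(t)=\frac{t^{-\lambda}-1}{\lambda},\qquad \psi(t)=t^2-1-\log t+g_\lambda(t).$$

Thus $\psi(1)=\psi'(1)=0$ and

$$\psi'(t)=2t-t^{-1}-t^{-\lambda-1}.\tag{1}$$

For a feasible triple $(x,y,s)$ with $x,s>0$, and for $\mu>0$, put

$$v=\sqrt{\frac{xs}{\mu}},\qquad \Phi(v)=\sum_{i=1}^n\psi(v_i),\qquad \delta=\delta(v)=\frac12\|\nabla\Phi(v)\|.$$

With $\bar A=\mu^{-1}A\operatorname{diag}(x/v)$, the search direction is defined by

$$\bar Ad_x=0,\qquad \bar A^T\Delta y+d_s=0,\qquad d_x+d_s=-\nabla\Phi(v),\tag{2}$$

together with $\Delta x=xd_x/v$ and $\Delta s=sd_s/v$. The vectors $d_x$ and $d_s$ are the orthogonal projections of $-\nabla\Phi(v)$ onto $\ker\bar A$ and its orthogonal complement. Hence

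$$\|d_x\|\le2\delta,\qquad\|d_s\|\le2\delta.\tag{3}$$

A step of size $\alpha$ preserves the linear equations and gives

$$x^+=\frac xv(v+\alpha d_x),\qquad s^+=\frac sv(v+\alpha d_s),\qquad \frac{x^+s^+}{\mu}=(v+\alpha d_x)(v+\alpha d_s).\tag{4}$$

**Algorithm 1: Primal-dual method with kernel $\psi$**

*Input:* $\lambda>0$, $\tau\ge1$, $0<\theta<1$, $\varepsilon>0$, and a feasible triple with $x^0,s^0>0$ and $x^0s^0=\mu^0e$.

1. Start from $(x^0,y^0,s^0)$ with $\mu=\mu^0$.
2. As long as $n\mu\ge\varepsilon$, perform an *outer iteration*:
   - (a) Replace $\mu$ by $(1-\theta)\mu$.
   - (b) As long as $\Phi(v)>\tau$, perform an *inner iteration*: solve (2) and add $\alpha(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$.

The vector $v$ is always computed from the current $x$, $s$, and $\mu$. The condition $\tau\ge1$ is also assumed in the step-size analysis of [4, Lemma 20]. We use the step size

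$$\widetilde\alpha=\frac1{\kappa(\lambda+2)\delta^{2\gamma}},\qquad \gamma=\frac{\lambda+2}{2(\lambda+1)}\in\Big(\frac12,1\Big),\tag{5}$$

where $\kappa\ge16$ is a constant. The default step size of [4] is the case $\kappa=136$.

## 3 Algebraic Properties of the Clayton Generator

**Lemma 1.** *For $t,z>0$,*

$$g_\lambda(tz)=g_\lambda(t)+t^{-\lambda}g_\lambda(z),\qquad -\log z\le g_\lambda(z).\tag{6}$$

*For $r\ge-1/(\lambda+2)$,*

$$g_\lambda(\sqrt{1+r})\le-\frac r2+\frac{\lambda+2}2\,r^2.\tag{7}$$

*Proof.* The identity in (6) follows from the definition, and the inequality is $\log u\le u-1$ at $u=z^{-\lambda}$.

For (7), put $D=2+(\lambda+2)r\ge1$. Bernoulli's inequality gives $(1+r)^{(\lambda+2)/2}\ge D/2$, so $(1+r)^{-\lambda/2}\le2(1+r)/D=1-\lambda r/D$. Therefore

$$g_\lambda(\sqrt{1+r})\le-\frac rD=-\frac r2+\frac{\lambda+2}{2D}\,r^2\le-\frac r2+\frac{\lambda+2}{2}\,r^2.\qquad\square$$

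## 4 The Kernel Function and Its Properties

By (6), for all $t>0$ and $r>-1$,

$$\psi(t\sqrt{1+r})\le\psi(t)+t^2r+(1+t^{-\lambda})\,g_\lambda(\sqrt{1+r}).\tag{8}$$

This inequality will control both the inner iterations and the updates of $\mu$.

### 4.1 Estimates for the Proximity Function

**Lemma 2.** *For every $v>0$,*

$$\|v-e\|^2\le\Phi(v)\le\delta^2,\qquad v_{\min}^{-(\lambda+1)}\le1+2\delta.$$

*Proof.* Since $\psi(t)-t^2$ is convex,

$$\psi(u)\ge\psi(t)+\psi'(t)(u-t)+(u-t)^2,\qquad t,u>0.$$

The choice $t=1$ gives $\psi(u)\ge(u-1)^2$. The choice $u=1$ gives $\psi(t)\le\psi'(t)(t-1)-(t-1)^2\le\psi'(t)^2/4$. Summing over the coordinates proves the first claim.

The second claim is trivial if $v_{\min}\ge1$. If $t=v_{\min}<1$, then (1) gives $t^{-\lambda-1}=2t-t^{-1}-\psi'(t)\le1+2\delta$. $\square$

Define

$$L=L(v)=(\lambda+2)\Big(1+\frac{\delta}{v_{\min}}\Big).$$

**Lemma 3.** *If $v>0$ and $p\in\mathbb R^n$ satisfies $(\lambda+2)\|p\|\le v_{\min}$, then*

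$$\Phi\big(\sqrt{v^2+vp}\big)\le\Phi(v)+\frac12\nabla\Phi(v)^Tp+L\|p\|^2.$$

*Proof.* By (1), $1+t^{-\lambda}=2t^2-t\psi'(t)$. Inserting (7) into (8) therefore gives, for $r\ge-1/(\lambda+2)$,

$$\psi(t\sqrt{1+r})\le\psi(t)+\frac12\psi'(t)\,tr+(\lambda+2)\Big(1-\frac{\psi'(t)}{2t}\Big)(tr)^2.$$

Take $t=v_i$ and $r=p_i/v_i$, use $|\psi'(v_i)|\le2\delta$ in the last term, and sum over $i$. $\square$

### 4.2 Growth After an Update of the Barrier Parameter

**Lemma 4.** *If $\Phi(v)\le\tau$, then*

$$\Phi\Big(\frac v{\sqrt{1-\theta}}\Big)\le\Phi_0:=\tau+\frac\theta{1-\theta}\big(\sqrt n+\sqrt\tau\big)^2.$$

*Proof.* Apply (8) with $r=\theta/(1-\theta)$. Its last term is negative, so the left-hand side above is at most $\tau+r\|v\|^2$. By Lemma 2, $\|v\|\le\|e\|+\|v-e\|\le\sqrt n+\sqrt\tau$. $\square$

## 5 Complexity Analysis for Linear Optimization

### 5.1 Decrease in One Inner Iteration

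**Lemma 5.** *If $0<\alpha\le1/(4L)$, then $x^+,s^+>0$, and $v^+=\sqrt{x^+s^+/\mu}$ satisfies*

$$\Phi(v^+)\le\Phi(v)-\frac12\alpha\delta^2.$$

*Proof.* The hypothesis implies

$$4(\lambda+2)\,\alpha\delta\le v_{\min}.\tag{9}$$

By (3), the vectors $\alpha d_x$ and $\alpha d_s$ have norm at most $2\alpha\delta<v_{\min}$, so $x^+,s^+>0$ by (4). Expanding the product in (4) and using (2), we obtain

$$(v^+)^2=v^2+vp,\qquad p=-\alpha\nabla\Phi(v)+\frac{\alpha^2d_xd_s}{v}.$$

By (3) and (9), the error in this gradient step satisfies

$$\|p+\alpha\nabla\Phi(v)\|\le\frac{(2\alpha\delta)^2}{v_{\min}}\le\alpha\delta.$$

In particular $\|p\|\le3\alpha\delta\le v_{\min}/(\lambda+2)$, so Lemma 3 applies. Since $L\le1/(4\alpha)$,

$$\Phi(v^+)-\Phi(v)\le\frac12\nabla\Phi(v)^Tp+\frac{\|p\|^2}{4\alpha}=\frac{\|p+\alpha\nabla\Phi(v)\|^2}{4\alpha}-\alpha\delta^2\le-\frac12\alpha\delta^2.\qquad\square$$

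### 5.2 Counting the Inner Iterations

**Theorem 6.** *Let $\lambda>0$, $\tau\ge1$, $0<\theta<1$, and $\kappa\ge16$. With the step size (5), all iterates of Algorithm 1 are strictly feasible, and the number $K$ of inner iterations in any outer iteration satisfies*

$$K\le4\kappa(\lambda+1)\,\Phi_0^{(\lambda+2)/[2(\lambda+1)]}.\tag{10}$$

*Proof.* At an inner iteration, $\Phi=\Phi(v)>1$. Lemma 2 then gives $\delta\ge\sqrt\Phi>1$ and

$$\frac1{v_{\min}}\le(3\delta)^{1/(\lambda+1)}\le3\delta^{2\gamma-1}.$$

Hence $L\le4(\lambda+2)\delta^{2\gamma}$, and so $\widetilde\alpha\le1/(4L)$. By Lemma 5, the new iterate is strictly feasible, and $\Phi^+=\Phi(v^+)\ge0$ satisfies

$$\Phi-\Phi^+\ge\frac{\delta^{2-2\gamma}}{2\kappa(\lambda+2)}\ge\frac{\Phi^{1-\gamma}}{2\kappa(\lambda+2)}.$$

By concavity of $u\mapsto u^\gamma$,

$$\Phi^\gamma-(\Phi^+)^\gamma\ge\gamma\,\Phi^{\gamma-1}(\Phi-\Phi^+)\ge\frac{\gamma}{2\kappa(\lambda+2)}=\frac1{4\kappa(\lambda+1)}.$$

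Before each update of $\mu$ we have $\Phi\le\tau$, either because $v=e$ or because the preceding inner loop has ended. By Lemma 4, the nonnegative quantity $\Phi^\gamma$ therefore starts each inner loop at a value at most $\Phi_0^\gamma$. This proves (10). $\square$

**Remark 7.** Theorem 24 of [4] asserts, for $\kappa=136$, that

$$K\le\big\lceil1632(\lambda+1)\bar\Phi_{B,0}^{\,\gamma}\big\rceil,\qquad \bar\Phi_{B,0}=\frac{\tau+\theta(\tau+n+2\sqrt{2n\tau})}{1-\theta}.$$

This follows from (10), because $4\cdot136=544$ and

$$\Phi_0=\frac{\tau+\theta(n+2\sqrt{n\tau})}{1-\theta}\le\bar\Phi_{B,0}.$$

The longer step $\kappa=16$ gives the constant $64$. The proof also covers any step rule, such as exact line search, that keeps $x,s>0$ and reduces $\Phi$ at least as much as (5) does.

### 5.3 The Total Iteration Bound

**Corollary 8.** *Under the hypotheses of Theorem 6, and for $\varepsilon\le n\mu^0$, Algorithm 1 performs at most*

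$$4\kappa(\lambda+1)\,\Phi_0^\gamma\Big(1+\frac1\theta\log\frac{n\mu^0}\varepsilon\Big)\tag{11}$$

*inner iterations in total. If $\kappa$ and $\theta$ are fixed, $\tau=\mathcal O(n)$, $\mu^0=1$, and $\varepsilon\le n/2$, this number is*

$$\mathcal O\Big((\lambda+1)\,n^{(\lambda+2)/[2(\lambda+1)]}\log\Big(\frac n\varepsilon\Big)\Big),\tag{12}$$

*uniformly in $\lambda>0$. For $n>\mathrm e^2$ and $\lambda=\frac12\log n-1$, the bound (12) is $\mathcal O(\sqrt n\,\log n\,\log(n/\varepsilon))$.*

*Proof.* The $N$th outer iteration takes place only if $n\mu^0(1-\theta)^{N-1}\ge\varepsilon$. Since $-\log(1-\theta)\ge\theta$, this forces $N\le1+\theta^{-1}\log(n\mu^0/\varepsilon)$, and (11) follows from (10).

Under the additional assumptions, $\Phi_0\le Cn$ for a constant $C\ge1$ independent of $\lambda$. Thus $\Phi_0^\gamma\le Cn^\gamma$, which gives (12). Finally, if $\lambda+1=\frac12\log n$, then $\gamma=\frac12+1/\log n$ and $(\lambda+1)n^\gamma=\frac{\mathrm e}2\sqrt n\log n$. $\square$

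## Conclusion

We have proved the complexity theorem of [4] for its full parameter range and its own step size, with a smaller constant. The main simplification lies in the estimate for one step: Lemmas 3 and 5 replace the exponentially convex majorant, the bound on its second derivative, and the step-size lemmas of the standard analysis. The eligibility conditions and the growth and proximity theorems of [2] are also unnecessary, and the only derivative of the kernel that is computed is (1).
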